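\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,xspace}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\LRA}{\textsc{$\ell_1$-Rank-$r$ Approximation over GF(2)}\xspace}
\newcommand{\BLC}{\textsc{Binary Linear Center}\xspace}
\newcommand{\BCC}{\textsc{Binary Constrained $k$-Center}\xspace}
\newcommand{\CS}{\textsc{Closest String}\xspace}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
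\newcommand{\bC}{\mathbf{C}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bc}{\mathbf{c}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\defproblem}[3]{\par\medskip\noindent\fbox{\begin{minipage}{.96\textwidth}
#1\\ \textbf{Input:} #2\\ \textbf{Task:} #3\end{minipage}}\par\medskip}

\title{Binary matrix approximation in column-sum norm\\ with exponent linear in the rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \LRA, the input is a binary $m\times n$ matrix $\bA$, and the goal is a binary matrix $\bB$ of GF(2)-rank at most $r$ for which the column-sum norm $\|\bA-\bB\|_1$ is smallest. Fomin, Golovach, Panolan, and Simonov gave a randomized $(1+\eps)$-approximation in time $m^{\OO(1)}n^{\OO(2^{4r}/\eps^4)}$. We give a deterministic $(1+\eps)$-approximation in time $(2r/\eps)^{\OO(r^2/\eps^2)}\,m^{\OO(1)}\,n^{\OO(r/\eps^2)}$. We also show that, for every $\eta>0$, the exponent $r/\eps^2$ cannot be replaced by $(r/\eps^2)^{1-\eta}$ unless the Satisfiability Hypothesis of Stearns and Hunt fails.
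\end{abstract}

\section{Introduction}\label{sec:intro}

Low-rank approximation replaces a data matrix by a nearby matrix whose columns lie in a subspace of small dimension. Over the reals, with the error measured in the Frobenius or the spectral norm, the singular value decomposition gives an optimal answer. For binary data one often wants a binary approximation of small rank over GF(2), and then the problem becomes computationally hard.

The error of a binary approximation can be measured by the total number of wrong entries. This measure allows a few data points to be represented very badly. To have a guarantee for every data point, one uses the \emph{column-sum norm}
\[
\|\bA-\bB\|_1=\max_{1\le j\le n}\ \sum_{i=1}^m|a_{ij}-b_{ij}|.
\]
Given a binary $m\times n$ matrix $\bA$ and a positive integer $r$, the problem \LRA asks for a binary matrix $\bB$ of GF(2)-rank at most $r$ that minimizes this quantity.

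Fomin, Golovach, Panolan, and Simonov~\cite{FGPS} obtained the first polynomial time approximation scheme (PTAS) for this problem. Their algorithm is randomized and takes time $m^{\OO(1)}n^{\OO(2^{4r}/\eps^4)}$. To our knowledge, this bound has not been improved since. Our main result makes the exponent linear in $r$ and quadratic in $1/\eps$, and removes the randomness.

\begin{theorem}\label{thm:main}
\LRA has a deterministic algorithm that, given $\eps\in(0,1)$, computes a $(1+\eps)$-approximate solution in time
\[
(2r/\eps)^{\OO(r^2/\eps^2)}\cdot m^{\OO(1)}\cdot n^{\OO(r/\eps^2)}.
\]
\end{theorem}

The first factor is at most $2^{\OO(r^3/\eps^3)}$, so the whole running time is singly exponential in a polynomial of $r$, whereas the earlier one is doubly exponential. In particular, for fixed $\eps$ it remains quasi-polynomial when the rank is polylogarithmic.

We complement the algorithm by lower bounds on the exponent. Since refutations of the Exponential Time Hypothesis were announced in 2026, we use a weaker assumption, the \emph{Satisfiability Hypothesis} (SH) of Stearns and Hunt~\cite{SH90}; see~\cite{MIT26} for a recent discussion. We take it in the following form: there is no $\eta>0$ such that 3-SAT on formulas with $M$ clauses is solvable in time $2^{\OO(M^{1-\eta})}$.

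\begin{theorem}\label{thm:lower}
The following statements hold for \LRA.
\begin{enumerate}
\item[(i)] If there is a $(1+\frac1{40})$-approximation in time $f(r)(mn)^{g(r)}$, where $f,g\ge1$, then one can decide whether an $N$-vertex graph has a clique of size $r$ in time $f(r)N^{\OO(g(r))}$.
\item[(ii)] Assume SH. There is a constant $\kappa\in(0,1)$ such that, for all rational constants $a\ge0$ and $\eta\in(0,1)$, no algorithm achieves ratio $1+\eps$ with $\eps=\kappa/\lceil r^a\rceil$ in time
\[
2^{(r/\eps)^{\OO(1)}}\cdot(mn)^{\OO((r/\eps^2)^{1-\eta})}.
\]
\end{enumerate}
\end{theorem}

By (i), the exponent has to grow with $r$ even for a fixed $\eps$, unless $\mathrm{FPT}=\mathrm{W}[1]$. By (ii), the \emph{product} of $r$ and $\eps^{-2}$ is essentially necessary. For instance, the choice $a=1/2$ excludes the exponent $\OO(r+\eps^{-2})$. Both reductions are deterministic, so they also apply to randomized algorithms under the randomized versions of the assumptions.

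We derive Theorem~\ref{thm:main} from an algorithm for a more general problem. This also improves the other three approximation schemes of~\cite{FGPS}, as we explain in Section~\ref{sec:applications}.

\paragraph*{Related work.}
When the objective is the total number of wrong entries, efficient approximation schemes were found by Fomin et al.~\cite{FGLPS} and Ban et al.~\cite{Ban}. Ban et al.\ also gave a scheme over finite fields whose exponent is polynomial in $r/\eps$. These results do not control the error of the worst column.

The case $r=1$ of our problem contains binary \CS, which asks for a smallest Hamming ball enclosing $n$ given strings. Li, Ma, and Wang~\cite{LMW} designed a PTAS for \CS. Andoni, Indyk, and P\u{a}tra\c{s}cu~\cite{AIP} reduced its exponent to $\OO(\eps^{-2}\log(1/\eps))$, and Ma and Sun~\cite{MS} reduced it to $\OO(\eps^{-2})$. Theorem~\ref{thm:main} attains the latter exponent for every fixed rank. Cygan et al.~\cite{CLPPS} reduced $k$-\textsc{Clique} to approximating \CS within $1+\Theta(1/k)$, which shows that the exponent must depend on $\eps$ unless $\mathrm{FPT}=\mathrm{W}[1]$. Exact algorithms parameterized by the radius $d$ begin with Gramm, Niedermeier, and Rossmanith~\cite{GNR}. Recently Fischer and Habib~\cite{FH} reached randomized time $4^d(mn)^{\OO(1)}$ for binary strings. All of these works concern a single center. A solution of rank $r$ consists of up to $2^r$ centers that cannot be chosen independently.

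\paragraph*{Our approach.}
We keep the outer plan of~\cite{FGPS}: first decide which center serves each column, then compute the centers by rounding a linear program (LP). In~\cite{FGPS}, both phases make separate guesses for each of the $2^r$ centers. We instead guess images of centers under \emph{linear} maps. Such a guess is needed for only $r$ centers, and it extends to all the others. The difficulty is to find linear information that is short enough to guess and still makes the rounding accurate.

\medskip\noindent\textbf{Step 1.} We write the centers as $\bU\bv$, where $\bU$ is an unknown $m\times r$ matrix and $\bv$ is a \emph{label}.

\medskip\noindent\textbf{Step 2.} We find good labels for the columns from a derandomized linear sketch of $\bU$.

\medskip\noindent\textbf{Step 3.} From a second linear sketch we compute an \emph{anchor} for each cluster. This is a vector that lies almost on a shortest path from the optimal center to every member of the cluster.

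\medskip\noindent\textbf{Step 4.} We round an LP strengthened by the anchors. At radius $d$, plain randomized rounding has error of order $\sqrt{d\log n}$, which is too large when $d$ is below $\eps^{-2}\log n$. Anchors split the error into two parts. One part is shared by a whole cluster, so it needs a union bound over only $2^r$ events. The other part depends on the column, but has small variance.

\medskip
Steps 3 and 4 contain the main new ideas. We now make the four steps precise.

\medskip\noindent\textbf{Step 1: \BLC.}
We write $[m]=\{1,\dots,m\}$, and $\log$ is the logarithm to base $2$. Sums and products of binary vectors and matrices are over GF(2). For a binary vector $\bx$, we let $\supp(\bx)=\{i:\bx[i]=1\}$ and $|\bx|=|\supp(\bx)|$. The Hamming distance is $d_H(\bx,\by)=|\bx+\by|$.

\defproblem{\BLC}{A set $X\subseteq\{0,1\}^m$ of size $n$, a positive integer $r$, and nonempty sets $\Lambda,D_1,\dots,D_m\subseteq\{0,1\}^r$.}{Call $\bU\in\{0,1\}^{m\times r}$ \emph{feasible} if its $i$th row belongs to $D_i$ for all $i\in[m]$. Find a feasible $\bU$ minimizing $\max_{\bx\in X}\min_{\bv\in\Lambda}d_H(\bx,\bU\bv)$.}

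The optimal value of an instance $J$ is denoted by $\opt(J)$.

\begin{theorem}\label{thm:general}
\BLC has a deterministic algorithm that, given $\eps\in(0,1)$, computes a $(1+\eps)$-approximate solution in time $(2r/\eps)^{\OO(r^2/\eps^2)}\,m^{\OO(1)}\,n^{\OO(r/\eps^2)}$.
\end{theorem}

A binary matrix has GF(2)-rank at most $r$ exactly when all of its columns have the form $\bU\bv$ for one $m\times r$ matrix $\bU$. Hence Theorem~\ref{thm:main} is the case where $X$ is the set of columns of $\bA$ and $\Lambda=D_1=\dots=D_m=\{0,1\}^r$. The matrix $\bB$ is obtained by replacing each column with a nearest vector $\bU\bv$.

After rescaling $\eps$, it suffices to prove Theorem~\ref{thm:general} with ratio $1+7\eps$ in the case where $1/\eps\ge2$ is an integer. We make this assumption in Lemmas~\ref{lem:labels}--\ref{lem:exact}, and we put $L=\lceil\log(4n)\rceil$. All our algorithms are deterministic.

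\medskip\noindent\textbf{Step 2: Finding the labels.}
A \emph{labeling} is a map $\lambda\colon X\to\Lambda$. The cost of $\bU$ under $\lambda$ is
\[
\cost_\lambda(\bU)=\max_{\bx\in X}d_H(\bx,\bU\lambda(\bx)).
\]
This is an upper bound on the objective value of $\bU$.

\begin{restatable}{lemma}{lemlabels}\label{lem:labels}
Given an instance $J$ and $\eps$, one can compute in time $(2^rn)^{\OO(r/\eps^2)}m^{\OO(1)}$ a list of labelings with the following property. For every optimal solution $\bU^*$, some $\lambda$ in the list satisfies $\cost_\lambda(\bU^*)\le(1+\eps)\opt(J)$.
\end{restatable}

Once $\lambda$ is fixed, we let $V=\lambda(X)$. For $\bv\in V$, we call $X_\bv=\lambda^{-1}(\bv)$ the \emph{cluster} of $\bv$, and we fix an arbitrary \emph{representative} $\bx_\bv\in X_\bv$. We also fix a basis $\bv_1,\dots,\bv_s\in V$ of the span of $V$. Note that $s\le r$ and $|V|\le2^r$.

\medskip\noindent\textbf{Step 3: Anchors.}
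The \emph{overlap} of $\bx$ and $\bc$ at $\bz$ is $\ov_\bz(\bx,\bc)=|\supp(\bx+\bz)\cap\supp(\bc+\bz)|$. It measures the slack in the triangle inequality:
\begin{equation}\label{eq:overlap}
d_H(\bx,\bc)=d_H(\bx,\bz)+d_H(\bz,\bc)-2\ov_\bz(\bx,\bc).
\end{equation}

\begin{definition}[Anchors]
Fix a labeling. A family $(\bz_\bv)_{\bv\in V}$ of vectors in $\{0,1\}^m$ is a family of \emph{$(d,\delta)$-anchors} for $\bU$ if, for all $\bv\in V$ and $\bx\in X_\bv$,
\[
d_H(\bz_\bv,\bU\bv)\le2d\qquad\text{and}\qquad\ov_{\bz_\bv}(\bx,\bU\bv)\le\delta d.
\]
\end{definition}

If $\cost_\lambda(\bU)\le d$, then the representatives are $(d,1)$-anchors for $\bU$. For smaller $\delta$ we use the following lemma.

\begin{restatable}{lemma}{lemanchors}\label{lem:anchors}
Given an instance, a labeling $\lambda$, an integer $d\in[m]$, and a rational $\delta\in(0,1)$, one can compute in time $(2/\delta)^{\OO(rd)}(2n)^{\OO(r/\delta^2)}m^{\OO(1)}$ a list of families with the following property. For every $\bU^*$ with $\cost_\lambda(\bU^*)\le d$, the list contains a family of $(d,\delta)$-anchors for $\bU^*$.
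\end{restatable}

\noindent\textbf{Step 4: Rounding.}
The precision that we need from the anchors at radius $d$ is
\begin{equation}\label{eq:delta}
\delta(d)=\min\Bigl\{1,\ \max\Bigl\{\eps,\ \frac{\eps^2d}{4L}\Bigr\}\Bigr\}.
\end{equation}

\begin{restatable}{lemma}{lemround}\label{lem:round}
There is an algorithm that takes an instance, a labeling $\lambda$, an integer $d$ with $24r/\eps^2\le d\le m$, and a family $(\bz_\bv)_{\bv\in V}$, and runs in time $2^{\OO(r)}(mn)^{\OO(1)}$. If the family consists of $(d,\delta(d))$-anchors for some feasible $\bU^*$ with $\cost_\lambda(\bU^*)\le d$, then the algorithm returns a feasible $\bU$ with $\cost_\lambda(\bU)\le(1+3\eps)d$.
\end{restatable}

The threshold $24r/\eps^2$ does not depend on $n$. Below it, we can afford an exact algorithm.

\begin{restatable}{lemma}{lemexact}\label{lem:exact}
Given an instance, a labeling $\lambda$, and an integer $d\ge0$, one can find a feasible $\bU$ with $\cost_\lambda(\bU)\le d$, if there is one, in time $(r(d+1))^{\OO(rd)}\,2^{\OO(r)}(mn)^{\OO(1)}$.
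\end{restatable}

\paragraph*{Putting together.}
We now deduce Theorem~\ref{thm:general} from the four lemmas. For every labeling $\lambda$ from Lemma~\ref{lem:labels} and every $d\in\{0,\dots,m\}$, the algorithm does the following.
\begin{itemize}
\item If $d<24r/\eps^2$, it applies Lemma~\ref{lem:exact}.
\item If $d\ge24r/\eps^2$ and $\delta(d)=1$, it applies Lemma~\ref{lem:round} to the family of representatives.
\item Otherwise, it applies Lemma~\ref{lem:anchors} with $\delta=\delta(d)$, and then Lemma~\ref{lem:round} to each family in the list.
\end{itemize}
It outputs the best feasible matrix found.

Let $\bU^*$ be optimal. Consider a labeling in the list with $\cost_\lambda(\bU^*)\le(1+\eps)\opt(J)$, and let $d=\cost_\lambda(\bU^*)$. In each of the three cases we find a feasible matrix of cost at most
\[
(1+3\eps)d\le(1+3\eps)(1+\eps)\opt(J)\le(1+7\eps)\opt(J).
\]

The first case takes time $(2r/\eps)^{\OO(r^2/\eps^2)}(mn)^{\OO(1)}$, and the second takes time $2^{\OO(r)}(mn)^{\OO(1)}$. In the third case $\delta=\delta(d)<1$, so \eqref{eq:delta} gives $\delta\ge\eps$ and $\delta\ge\eps^2d/(4L)$. Therefore
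\[
\frac1{\delta^2}\le\frac1{\eps^2}\qquad\text{and}\qquad d\log\frac2\delta\le\frac{2d}\delta\le\frac{8L}{\eps^2},
\]
and this case takes time $(2n)^{\OO(r/\eps^2)}m^{\OO(1)}$. Multiplying by the number of pairs $(\lambda,d)$ gives the bound in Theorem~\ref{thm:general}.

Sections~\ref{sec:labels}--\ref{sec:round} prove the lemmas. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:applications} contains the applications.

\section{Proof of Lemma~\ref{lem:labels}}\label{sec:labels}

We estimate Hamming distances by parities of sparse random sets of coordinates. This sketch is due to Kushilevitz, Ostrovsky, and Rabani~\cite{KOR}, and it was applied to clustering in~\cite{OR,FGPS}. Guessing the sketch of one factor of a low-rank matrix is an idea from~\cite{RSW,Ban}. To derandomize the sketch, we use a generator for combinatorial shapes and the expander-walk sampler.

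\begin{proposition}[\cite{GMRZ}]\label{prop:shapes}
For all integers $q\ge2$, $m\ge1$ and all $\eta\in(0,1/2)$, there is a map $G\colon\{0,1\}^\ell\to[q]^m$ with $\ell=\OO(\log(qm)+\log^2(1/\eta))$, computable in time $2^{\OO(\ell)}$, with the following property. For all $I_1,\dots,I_m\subseteq[q]$ and $f\colon\{0,\dots,m\}\to\{0,1\}$, the expectation of $f(|\{i:y_i\in I_i\}|)$ changes by at most $\eta$ when a uniform $y\in[q]^m$ is replaced by $G(\omega)$ for a uniform $\omega$.
\end{proposition}

\begin{proposition}[\cite{Gillman}; see also {\cite[Chapter~4]{Vadhan}}]\label{prop:sampler}
For all $\ell\ge1$ and $\eta,\zeta\in(0,1/2)$, there are an integer $t=\OO(\eta^{-2}\log(1/\zeta))$ and a multiset of sequences $(\omega_1,\dots,\omega_t)$ of elements of $\{0,1\}^\ell$, constructible in time $2^{\OO(\ell+t)}$, with the following property. For every $f\colon\{0,1\}^\ell\to\{0,1\}$, all but at most a $\zeta$ fraction of the sequences satisfy $|\frac1t\sum_jf(\omega_j)-\E f|\le\eta$.
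\end{proposition}

\lemlabels*

\begin{proof}
Let $\eta=\eps/50$ and $\zeta=1/(2^{r+1}n)$. For each $d\in[m]$ we proceed as follows. Take $G$ from Proposition~\ref{prop:shapes} with $q=4d$. For a seed $\omega$, let $\bs_\omega\in\{0,1\}^m$ be the indicator vector of $\{i:G(\omega)_i=1\}$. Each sequence from Proposition~\ref{prop:sampler} gives a $t\times m$ matrix $\bS$ with rows $\bs_{\omega_1},\dots,\bs_{\omega_t}$. For each such $\bS$ and each $\bY\in\{0,1\}^{t\times r}$, we add to the list a labeling that sends every $\bx$ to some $\bv\in\Lambda$ minimizing $|\bS\bx+\bY\bv|$.

We have $t=\OO((r+\log n)/\eps^2)$ and $\ell=\OO(\log m+\eps^{-2})$. The running time is $2^{\OO(\ell+rt)}(mn)^{\OO(1)}$, which is within the claimed bound.

For correctness, consider $d=\max\{1,\opt(J)\}$. Define the increasing function
\[
\varphi(w)=\tfrac12\Bigl(1-\bigl(1-\tfrac1{2d}\bigr)^w\Bigr).
\]
For an integer $w\ge0$, it is the probability that a sum of $w$ independent bits of mean $1/(4d)$ is odd. Proposition~\ref{prop:shapes} therefore gives $|\Pr_\omega[\langle\bs_\omega,\bz\rangle=1]-\varphi(|\bz|)|\le\eta$ for every $\bz\in\{0,1\}^m$. There are at most $2^rn$ pairs $(\bx,\bv)\in X\times\Lambda$. By Proposition~\ref{prop:sampler} and the union bound, one of our matrices $\bS$ satisfies
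\begin{equation}\label{eq:sketch}
\Bigl|\,\tfrac1t|\bS(\bx+\bU^*\bv)|-\varphi\bigl(d_H(\bx,\bU^*\bv)\bigr)\Bigr|\le2\eta\qquad\text{for all }\bx\in X,\ \bv\in\Lambda.
\end{equation}
Let $\lambda$ be the labeling produced for this $\bS$ and $\bY=\bS\bU^*$.

Suppose that $\opt(J)\ge1$. The number $b=(1-\frac1{2d})^d$ lies in $[1/2,e^{-1/2}]$, and so
\[
\varphi((1+\eps)d)-\varphi(d)=\tfrac b2(1-b^\eps)\ge\tfrac14(1-e^{-\eps/2})\ge\tfrac{3\eps}{32}>4\eta.
\]
Every $\bx$ has a label $\bv$ with $d_H(\bx,\bU^*\bv)\le d$. By \eqref{eq:sketch}, the sketched distance of this label is strictly smaller than that of any label whose true distance exceeds $(1+\eps)d$. Hence $\cost_\lambda(\bU^*)\le(1+\eps)d$.

If $\opt(J)=0$, then every $\bx$ has a label of sketched distance $0$. Since $\varphi(1)=1/4>2\eta$, a label of positive true distance has positive sketched distance. Hence $\cost_\lambda(\bU^*)=0$.
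\end{proof}

\section{Proof of Lemma~\ref{lem:anchors}}\label{sec:anchors}

Suppose for a moment that we know the positions where a representative differs from its optimal center. Whenever some member of the cluster disagrees with the representative on many of these positions, we correct them. This can happen only a few times, and at the end we have an anchor. Progress arguments of this kind are familiar from \CS and \textsc{Closest Substring}~\cite{LMW,Marx,AIP}. Guessing the course of this process in each cluster would put $2^r$ in the exponent. We show that it can be run in all clusters from one linear hash of the solution.

The hash function has two levels, in the spirit of~\cite{FKS}. The first level is computed from the input. The second is drawn from an almost $k$-wise independent sample space.

\begin{proposition}[\cite{NN,AGHP}]\label{prop:kwise}
For all integers $\ell,k\ge1$ and all $\zeta\in(0,1)$, one can construct in time $(2^k\ell/\zeta)^{\OO(1)}$ a multiset of strings in $\{0,1\}^\ell$ with the following property. The restriction of a uniformly chosen member to any set of at most $k$ positions is within total variation distance $\zeta$ of uniform.
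\end{proposition}

\lemanchors*

\begin{proof}
For $\bv\in V$ and $\bx\in X_\bv$, let $P_\bx=\supp(\bx+\bx_\bv)$. If some $|P_\bx|$ exceeds $2d$, then no matrix has cost at most $d$, and we return the empty list. So assume that $|P_\bx|\le2d$ for all $\bx$. For the analysis, fix $\bU^*$ with $\cost_\lambda(\bU^*)\le d$, and let $E_\bv=\supp(\bU^*\bv+\bx_\bv)$. Then $|E_\bv|\le d$. The algorithm knows the sets $P_\bx$, but it does not know the sets $E_\bv$.

Put $\beta=\delta^2/54$, and let $K$ be the power of two given by $\log K=\lceil\log(2/\beta^2)\rceil+\lceil L/(\beta d)\rceil$. Then
\begin{equation}\label{eq:K}
K\ge\frac2{\beta^2}\ge\frac4\beta,\qquad\Bigl(\frac Ke\Bigr)^{\beta d}\ge4n,\qquad K^d\le\Bigl(\frac8{\beta^2}\Bigr)^d2^{L/\beta}\le\Bigl(\frac2\delta\Bigr)^{\OO(d)}(2n)^{\OO(1/\delta^2)}.
\end{equation}

\paragraph*{The hash function.}
Given a function $g$ on $[m]$, call $i\in P_\bx$ \emph{repeated in $P_\bx$} if $g(i)=g(i')$ for some $i'\in P_\bx$ with $i'<i$.

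\begin{claim}\label{cl:g}
In time $(mnK)^{\OO(1)}$ one can compute $g\colon[m]\to[dK^2]$ such that each $P_\bx$ has at most $\beta d$ repeated elements.
\end{claim}

\begin{proof}
We choose $g(1),g(2),\dots$ in this order. Let $\mathrm{rep}_i(\bx)$ be the number of elements of $P_\bx\cap[i]$ that are repeated in $P_\bx$, and let
\[
\Phi_i=\sum_{\bx\in X}K^{\mathrm{rep}_i(\bx)}\,(1+2/K)^{|P_\bx\setminus[i]|}.
\]
Suppose that $g(i)$ is chosen uniformly. If $i\notin P_\bx$, the term of $\bx$ does not change. If $i\in P_\bx$, then $i$ is repeated with probability at most $2d/(dK^2)$. In expectation, the first factor of the term is then multiplied by at most $1+2/K$, while the second factor is divided by $1+2/K$. So some value of $g(i)$ gives $\Phi_i\le\Phi_{i-1}$, and we find it by trying all values. By \eqref{eq:K}, for every $\bx$,
\[
K^{\mathrm{rep}_m(\bx)}\le\Phi_m\le\Phi_0\le ne^{4d/K}\le ne^{\beta d}\le K^{\beta d}.\qedhere
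\]
\end{proof}

Fix this $g$. A function $\chi\colon[m]\to[K^2]$ is a string of $2m\log K$ bits. Let $\mathcal F$ be the multiset of such functions given by Proposition~\ref{prop:kwise} with $k=6d\log K$ and $\zeta=1/(4n)$. It is constructed in time $K^{\OO(d)}(mn)^{\OO(1)}$. Each $\chi$ defines a hash function $h(i)=(g(i),\chi(i))$ with $dK^4$ possible values. For $\bx\in X_\bv$, call $i\in P_\bx$ \emph{disturbed} if $h(i)=h(i')$ for some $i'\in E_\bv\setminus\{i\}$.

\begin{claim}\label{cl:chi}
For some $\chi\in\mathcal F$, each $P_\bx$ has at most $3\beta d$ disturbed elements.
\end{claim}

\begin{proof}
Fix $\bv\in V$ and $\bx\in X_\bv$. Call a value of $g$ \emph{heavy} if more than $1/\beta$ elements of $E_\bv$ take it. There are at most $\beta d$ heavy values. Remove the repeated elements from $P_\bx$, so that $g$ is injective on what remains. Then remove the elements with heavy values, and call the resulting set $P'_\bx$. At most $2\beta d$ elements have been removed. Let $N_\bx$ be the number of disturbed elements of $P'_\bx$.

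First let $\chi$ be a uniformly random function. An element $i\in P'_\bx$ is disturbed with probability at most $1/(\beta K^2)$. This event depends only on the restriction of $\chi$ to $g^{-1}(g(i))$, so the events for distinct $i\in P'_\bx$ are independent. By \eqref{eq:K} and Markov's inequality,
\[
\E\bigl[K^{N_\bx}\bigr]\le\Bigl(1+\frac1{\beta K}\Bigr)^{2d}\le e^{\beta d}\qquad\text{and}\qquad\Pr[N_\bx>\beta d]\le\Bigl(\frac eK\Bigr)^{\beta d}\le\frac1{4n}.
\]
The value $N_\bx$ depends only on the restriction of $\chi$ to $P_\bx\cup E_\bv$, which consists of at most $6d\log K$ bits. Therefore $\Pr[N_\bx>\beta d]\le1/(2n)$ when $\chi$ is drawn from $\mathcal F$. A union bound over $\bx\in X$ proves the claim.
\end{proof}

\paragraph*{The list.}
For $\chi\in\mathcal F$, let $\bH$ be the binary matrix with $dK^4$ rows defined by $(\bH\by)[c]=\sum_{i:h(i)=c}\by[i]$. We go over all $\chi\in\mathcal F$ and all tuples $(\bw_1,\dots,\bw_s)$ of binary vectors of length $dK^4$ and weight at most $d$. Each choice produces one family, as follows.

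For $\bv\in V$, write $\bv=\sum_jc_j\bv_j$, and compute
\[
\by_\bv=\bH\bx_\bv+\sum_{j=1}^sc_j(\bw_j+\bH\bx_{\bv_j}),\qquad F_\bv=\{i\in[m]:\by_\bv[h(i)]=1\}.
\]
Let $\tau=\delta d/3$. Starting from $Z_\bv=\emptyset$, apply the following rule as long as possible:
\begin{quote}
if some $\bx\in X_\bv$ has $|(P_\bx\cap F_\bv)\setminus Z_\bv|\ge\tau$, add all of $P_\bx\cap F_\bv$ to $Z_\bv$.
\end{quote}
Each application enlarges $Z_\bv$, so there are at most $m$ of them. Let $\bz_\bv$ be $\bx_\bv$ with the positions in $Z_\bv$ flipped, and add $(\bz_\bv)_{\bv\in V}$ to the list.

Each $\bw_j$ has at most $(eK^4)^d$ possible values. The total time is thus $K^{\OO(rd)}(mn)^{\OO(1)}$, which by \eqref{eq:K} is within the claimed bound.

\paragraph*{Correctness.}
Take $\chi$ from Claim~\ref{cl:chi}, and take $\bw_j=\bH(\bU^*\bv_j+\bx_{\bv_j})$. This tuple is considered by the algorithm, because $\bH$ does not increase the weight of a vector. By linearity, $\by_\bv=\bH(\bU^*\bv+\bx_\bv)$ for \emph{every} $\bv\in V$.

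Fix $\bv$, and write $E,F,Z$ for $E_\bv$, $F_\bv$, and the final set $Z_\bv$. A position $i$ is in $F$ exactly when an odd number of elements of $E$ have hash value $h(i)$. Hence an undisturbed element of $P_\bx$ belongs to $F$ if and only if it belongs to $E$. It follows that, for all $\bx\in X_\bv$,
\begin{equation}\label{eq:theta}
|P_\bx\cap(E\triangle F)|\le\theta,\qquad\text{where }\theta=3\beta d=\frac{\tau^2}{2d}\le\frac\tau2.
\end{equation}
By \eqref{eq:theta}, each application of the rule adds at least $\tau-\theta\ge\tau/2$ new elements of $E$ and at most $\theta$ elements outside $E$. So the rule is applied at most $2d/\tau$ times, and
\[
|Z\setminus E|\le\frac{2d}\tau\cdot\theta=\tau.
\]
In particular, $d_H(\bz_\bv,\bU^*\bv)=|E\triangle Z|\le d+\tau\le2d$.

Now let $\bx\in X_\bv$. The supports of $\bx+\bz_\bv$ and $\bU^*\bv+\bz_\bv$ are $P_\bx\triangle Z$ and $E\triangle Z$. Their intersection is contained in $((P_\bx\cap E)\setminus Z)\cup(Z\setminus E)$. Since the rule no longer applies,
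\[
\ov_{\bz_\bv}(\bx,\bU^*\bv)\le|(P_\bx\cap F)\setminus Z|+|P_\bx\cap(E\setminus F)|+|Z\setminus E|\le\tau+\theta+\tau\le\delta d.
\]
Thus $(\bz_\bv)_{\bv\in V}$ is a family of $(d,\delta)$-anchors for $\bU^*$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:round} and~\ref{lem:exact}}\label{sec:round}

We add the anchor conditions to the LP of~\cite{FGPS} and round it by Raghavan's method of pessimistic estimators~\cite{Raghavan}. It matters that the overlap enters \eqref{eq:overlap} with a negative sign. We only have to control its lower tail, and this tail is subgaussian however small the mean is.

\lemround*

\begin{proof}
Write $\delta=\delta(d)$. The LP has variables $y_{i,\bu}\ge0$ for $i\in[m]$ and $\bu\in D_i$, with $\sum_{\bu\in D_i}y_{i,\bu}=1$ for each $i$. They describe a random feasible matrix $\bU$ with independent rows, whose $i$th row equals $\bu$ with probability $y_{i,\bu}$. For $\bv\in V$ and $\bx\in X_\bv$, let
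\[
R_\bv=d_H(\bz_\bv,\bU\bv),\qquad T_\bx=\ov_{\bz_\bv}(\bx,\bU\bv).
\]
Each of $R_\bv$, $T_\bx$, and $d_H(\bx,\bU\bv)$ is a sum of $m$ zero-one variables, of which the $i$th depends only on the $i$th row of $\bU$. Their expectations are therefore linear in $y$. The remaining constraints of the LP are
\begin{equation}\label{eq:lp}
\E\,d_H(\bx,\bU\bv)\le d,\qquad\E R_\bv\le2d,\qquad\E T_\bx\le\delta d\qquad(\bv\in V,\ \bx\in X_\bv).
\end{equation}
If the LP is infeasible, we stop. Under the hypothesis of the lemma, the distribution concentrated on $\bU^*$ satisfies \eqref{eq:lp}, so we find a rational solution in time $2^{\OO(r)}(mn)^{\OO(1)}$.

Let $S=\sum_iS_i$ be one of the sums above. For $|\alpha|\le1/2$, define
\[
W_\alpha(S)=\prod_{i=1}^m\frac{(1+\alpha)^{S_i}}{1+\alpha\,\E S_i}.
\]
The factors are positive and independent, and each has mean $1$. Since $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$, we have
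\begin{equation}\label{eq:W}
\ln W_\alpha(S)\ge\alpha(S-\E S)-\alpha^2S.
\end{equation}
Put $\alpha_1=\eps/6$ and $\alpha_2=\eps/(2\delta)$. Both are at most $1/2$, because $\delta\ge\eps$. The random variable
\[
\Psi=\frac1{|V|}\sum_{\bv\in V}W_{\alpha_1}(R_\bv)+\frac1n\sum_{\bx\in X}W_{-\alpha_2}(T_\bx)
\]
has mean $2$. Its conditional expectation given the first $i$ rows is obtained by keeping only the first $i$ factors of each product. This is a rational number of polynomial length, and we can compute it exactly. Fixing the rows one at a time without increasing the conditional expectation, we obtain a feasible matrix $\bU$ with $\Psi\le2$. For this matrix,
\begin{equation}\label{eq:Wbounds}
W_{\alpha_1}(R_\bv)\le2^{r+1}\quad(\bv\in V),\qquad W_{-\alpha_2}(T_\bx)\le2n\quad(\bx\in X).
\end{equation}
Expectations below still refer to the LP solution.

Suppose that $R_\bv>\E R_\bv+\eps d$. For $\alpha=\alpha_1$, the right side of \eqref{eq:W} is increasing in $S$. Also $\E R_\bv+\eps d\le3d$. Hence
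\[
\ln W_{\alpha_1}(R_\bv)\ge\alpha_1\eps d-3\alpha_1^2d=\frac{\eps^2d}{12}\ge2r>\ln2^{r+1},
\]
contrary to \eqref{eq:Wbounds}.

Suppose next that $T_\bx<\E T_\bx-\eps d$. Then $0\le T_\bx<(\delta-\eps)d$, so $\delta>\eps$. By \eqref{eq:delta}, this implies $\delta\le\eps^2d/(4L)$. Hence
\[
\ln W_{-\alpha_2}(T_\bx)\ge\alpha_2\eps d-\alpha_2^2\delta d=\frac{\eps^2d}{4\delta}\ge L>\ln(2n),
\]
which again contradicts \eqref{eq:Wbounds}.

Thus $R_\bv\le\E R_\bv+\eps d$ and $T_\bx\ge\E T_\bx-\eps d$ for all $\bv\in V$ and $\bx\in X_\bv$. By \eqref{eq:overlap},
\[
d_H(\bx,\bU\bv)=d_H(\bx,\bz_\bv)+R_\bv-2T_\bx\le\bigl(d_H(\bx,\bz_\bv)+\E R_\bv-2\E T_\bx\bigr)+3\eps d.
\]
By \eqref{eq:overlap} again, the expression in parentheses is the expected distance in \eqref{eq:lp}, which is at most~$d$.
\end{proof}

For small radius we adapt the search tree of Gramm, Niedermeier, and Rossmanith~\cite{GNR}.

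\lemexact*

\begin{proof}
Let $\bU^*$ be feasible with $\cost_\lambda(\bU^*)\le d$, and let $\bC^*$ be the $m\times s$ matrix with columns $\bU^*\bv_1,\dots,\bU^*\bv_s$. Each node of the search tree holds an $m\times s$ matrix $\bC$. At the root, its columns are $\bx_{\bv_1},\dots,\bx_{\bv_s}$, so it differs from $\bC^*$ in at most $rd$ entries. Say that $\bu\in D_i$ \emph{realizes} row $i$ of $\bC$ if this row equals $(\langle\bu,\bv_1\rangle,\dots,\langle\bu,\bv_s\rangle)$.

If some row $i$ is not realized by any element of $D_i$, then it differs from row $i$ of $\bC^*$. We branch on which of its $s$ entries to flip.

Otherwise, we choose a realization of each row and obtain a feasible matrix $\bU$. If $\cost_\lambda(\bU)\le d$, we return it. If not, we choose $\bx\in X$ and $d+1$ positions on which $\bx$ and $\bU\lambda(\bx)$ differ. On at least one of them, say $i$, the vector $\bU^*\lambda(\bx)$ agrees with $\bx$. As $\lambda(\bx)$ is a linear combination of $\bv_1,\dots,\bv_s$, the $i$th rows of $\bC$ and $\bC^*$ differ. We branch on which of the $(d+1)s$ entries of the chosen rows to flip.

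At every node that does not return a solution, some child is closer to $\bC^*$. A node with $\bC=\bC^*$ returns a solution. It is therefore enough to search to depth $rd$. Each node has at most $r(d+1)$ children and is processed in time $2^{\OO(r)}(mn)^{\OO(1)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Write $\opt(\bA,r)$ for the optimal value of \LRA, and $\be_1,\dots,\be_r$ for the unit vectors in $\{0,1\}^r$. We first show that a reduction may prescribe the label and the radius of each column.

Fix positive integers $m_0$, $r$, and $d$. A \emph{test} is a triple $(\bx,\bv,\rho)$ with $\bx\in\{0,1\}^{m_0}$, a label $\bv\in\{0,1\}^r$, and a radius $\rho\in\{0,\dots,d\}$. The \emph{excess} of $\bU\in\{0,1\}^{m_0\times r}$ on this test is $d_H(\bx,\bU\bv)-\rho$. The padding by twins in the next proof was used for \CS with unequal radii in~\cite{SSF}.

\begin{lemma}\label{lem:tests}
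Given $T$ tests whose labels span $\{0,1\}^r$, one can construct in time $(m_0Tdr)^{\OO(1)}$ a binary matrix $\bA$ with the following properties.
\begin{enumerate}
\item[(a)] If some $\bU$ has excess at most $0$ on all tests, then $\opt(\bA,r)\le d$.
\item[(b)] If $\opt(\bA,r)\le(1+\eps)d$ with $0<\eps\le1$, then some $\bU$ has excess at most $\eps d$ on all tests.
\end{enumerate}
\end{lemma}

\begin{proof}
Each test $(\bx,\bv,\rho)$ receives two \emph{twin} columns, so $n=2T$. On the first $m_0$ rows, both twins equal $\bx$. The test also receives $2(d-\rho)$ \emph{private} rows. One twin has ones on half of these rows, the other twin has ones on the other half, and all other entries of these rows are zero. Finally, let $\bV$ be the $r\times n$ matrix whose columns are the labels of the corresponding tests. We append $2nd+1$ copies of each row of $\bV$.

For (a), let $\bB$ equal $\bU\bV$ on the first $m_0$ rows, zero on the private rows, and $\bA$ on the remaining rows. All rows of $\bB$ lie in the row space of $\bV$, and each column has at most $\rho+(d-\rho)=d$ errors.

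For (b), let $\bB$ be optimal. It differs from $\bA$ in at most $2nd$ entries, so each row of $\bV$ occurs as a row of $\bB$. Since $\bV$ has rank $r$, its rows span the row space of $\bB$. Hence twin columns of $\bB$ are equal, and the first $m_0$ rows of $\bB$ form a matrix $\bU\bV$. Two twins of $\bA$ differ on all their private rows, so one of them has at least $d-\rho$ errors there. This gives $d_H(\bx,\bU\bv)+d-\rho\le(1+\eps)d$.
\end{proof}

The first reduction encodes vertices by codewords, as in the selection gadget of Cygan et al.~\cite{CLPPS}, and gives each vertex of the clique its own column of $\bU$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Assume $2\le r\le N$. Let $\ell=16\lceil\log N\rceil$ and $d=2\ell$. By Hoeffding's inequality, a ball of radius $\ell/4$ occupies at most a fraction $e^{-\ell/8}\le1/N$ of $\{0,1\}^\ell$. We can thus greedily assign words $\bw_a\in\{0,1\}^\ell$ to the vertices $a$ so that their pairwise distances exceed $\ell/4$.

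Split $m_0=r\ell$ positions into blocks $G_1,\dots,G_r$ of size $\ell$. Call $\by\in\{0,1\}^{2\ell}$ \emph{far} if it is at distance at least $\ell/16$ from the concatenation $\bw_a\bw_{a'}$ for every ordered pair of adjacent vertices $a,a'$. We create the following $N^{\OO(1)}$ tests.
\begin{itemize}
\item For each $j\in[r]$ and each $\bx$ with $\supp(\bx)\subseteq G_j$, the test $(\bx,\be_j,\ell)$.
\item For all $j<j'$ and each far $\by$, the test $(\bx,\be_j+\be_{j'},2\ell-\ell/16)$, where $\bx$ is the complement of $\by$ on $G_j\cup G_{j'}$ and is zero elsewhere.
\end{itemize}
If $a_1,\dots,a_r$ is a clique, let column $j$ of $\bU$ equal $\bw_{a_j}$ on $G_j$ and zero elsewhere. Then no excess is positive.

Conversely, suppose that all excesses of $\bU$ are at most $d/40=\ell/20$. The test of the first kind in which $\bx$ complements column $j$ on $G_j$ shows that this column has at most $\ell/20$ ones outside $G_j$. For $j<j'$, the restriction of $\bU(\be_j+\be_{j'})$ to $G_j\cup G_{j'}$ is not far, since otherwise its own test would have excess at least $\ell/16$. So there are adjacent vertices $a,a'$ such that column $j$ on $G_j$ is within $\ell/16+\ell/20<\ell/8$ of $\bw_a$, and column $j'$ on $G_{j'}$ is within the same distance of $\bw_{a'}$. This closeness determines $a$ from $j$ alone, and $a'$ from $j'$ alone. The $r$ vertices determined in this way form a clique.

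By Lemma~\ref{lem:tests}, a $(1+\frac1{40})$-approximation on a matrix of size $N^{\OO(1)}$ decides whether the clique exists.
\end{proof}

The second reduction starts from Dinur's quasilinear PCP theorem, combined with the standard reduction to bounded occurrence.

\begin{proposition}[\cite{Dinur,PY}]\label{prop:pcp}
There are a rational $\gamma\in(0,1)$, an integer $\Delta\ge1$, and a polynomial time algorithm that transforms a 3-CNF formula with $M$ clauses into a formula $\phi$ with $N\le M(\log M)^{\OO(1)}$ clauses, with the following properties. Each clause of $\phi$ has exactly three literals, not necessarily distinct, and each variable occurs at most $\Delta$ times. If the input is satisfiable, then so is $\phi$. Otherwise, every assignment falsifies more than $\gamma N$ clauses of $\phi$.
\end{proposition}

We express $\phi$ by linear equations over the integers and detect many violated equations at once by adding them with suitable signs. A similar amplification underlies the hardness of discrepancy proved by Charikar, Newman, and Nikolov~\cite{CNN}. The next lemma provides a small set of signs.

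\begin{lemma}\label{lem:signs}
For a finite set $Q$ and an integer $p\ge1$, there is an explicit set $\Sigma_Q\subseteq\{\pm1\}^Q$ of size at most $2^{p^2+|Q|/p^2+1}$ with the following property. For every $y\in\mathbb Z^Q$ with $\nu$ nonzero entries, some $\sigma\in\Sigma_Q$ has $\sum_q\sigma_qy_q\ge\nu/(2p)$.
\end{lemma}

\begin{proof}
Split $Q$ into $\lceil|Q|/p^2\rceil$ blocks of size at most $p^2$. A member of $\Sigma_Q$ is specified by one vector $\omega\in\{\pm1\}^{p^2}$ and a sign $\pi_B$ for each block $B$. It assigns $\pi_B\omega_j$ to the $j$th element of $B$.

Let $y_{B,1},y_{B,2},\dots$ be the entries of $y$ in $B$, and let $\nu_B\le p^2$ of them be nonzero. For a uniform $\omega$, the sum $Y_B=\sum_j\omega_jy_{B,j}$ satisfies $\E Y_B^2\ge\nu_B$ and $\E Y_B^4\le3(\E Y_B^2)^2$. H\"older's inequality $(\E Y_B^2)^3\le(\E|Y_B|)^2\,\E Y_B^4$ then gives $\E|Y_B|\ge\sqrt{\nu_B/3}\ge\nu_B/(2p)$. Hence some $\omega$ has $\sum_B|Y_B|\ge\nu/(2p)$, and we choose $\pi_B$ with $\pi_BY_B=|Y_B|$.
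\end{proof}

\begin{lemma}\label{lem:sat}
Let $\kappa=\gamma/(310\Delta)$. Let $\phi$ be as in Proposition~\ref{prop:pcp}, and let $p\ge1$ and $2\le r\le N/(5\Delta)$ be integers. In time $N^{\OO(1)}2^{\OO(p^2+N/(rp^2))}$ one can construct a matrix $\bA$ and an integer $d$ with the following properties. If $\phi$ is satisfiable, then $\opt(\bA,r)\le d$. If every assignment falsifies more than $\gamma N$ clauses, then $\opt(\bA,r)>(1+\kappa/p)d$.
\end{lemma}

\begin{proof}
\emph{Equations.} Represent true by $+1$ and false by $-1$. A clause with literals $l_1,l_2,l_3$ is satisfied exactly when $l_1+l_2+l_3+t_1+t_2=1$ for some $t_1,t_2\in\{\pm1\}$. Introduce two such auxiliary variables for each clause, and write its equation twice. The resulting $2N$ equations contain $m_0=10N$ occurrences of variables, which we call \emph{slots}. Give each slot $i$ its own unknown $\xi_i\in\{\pm1\}$, and let $\mathcal E_0$ be the family of clause equations in these unknowns.

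Each original or auxiliary variable has an even number of slots $i_1,\dots,i_{2c}$, where $c\le\Delta$. Put the equations $\xi_{i_1}-\xi_{i_2}=0$, $\xi_{i_2}-\xi_{i_3}=0$, \dots, $\xi_{i_{2c}}-\xi_{i_1}=0$ alternately into families $\mathcal E_1$ and $\mathcal E_2$. Every equation $q$ now has the form
\[
\sum_{i\in S_q}w_{q,i}\,\xi_i=b_q,\qquad w_{q,i}\in\{\pm1\},\qquad(|S_q|,b_q)\in\{(5,1),(2,0)\}.
\]
In each of the three families, the sets $S_q$ partition the slots. The residual $y_q(\xi)=\frac12(\sum_{i\in S_q}w_{q,i}\xi_i-b_q)$ is always an integer.

If $\phi$ is satisfiable, the system has a solution. Conversely, given $\xi$, assign to each variable the value of its first slot. A falsified clause either has a violated clause equation or contains a variable with a violated equation in $\mathcal E_1\cup\mathcal E_2$. Thus, if $\xi$ violates at most $\gamma N/\Delta$ equations, this assignment falsifies at most $\gamma N$ clauses.

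\smallskip\emph{Groups.} Let $r'=\lfloor r/2\rfloor\ge r/3$ and $d=\lfloor31N/r\rfloor$. We partition the slots in two ways. The groups $G_1,\dots,G_{r'}$ keep the slots of each clause equation together. The groups $G_{r'+1},\dots,G_r$ keep the slots of each variable together. In both partitions, we add the pieces one at a time to a currently smallest group. Then all groups are nonempty and have size at most $30N/r+5\Delta\le31N/r$, and hence at most $d$. Every slot belongs to exactly two groups.

For $j\le r'$, the equations of $\mathcal E_0$ inside $G_j$ form a \emph{batch} of $G_j$. For $j>r'$, the equations of $\mathcal E_1$ inside $G_j$ form one batch, and those of $\mathcal E_2$ form another. There are at most $2r$ batches, and they partition the equations. For each batch of $G_j$, the sets $S_q$ partition $G_j$.

\smallskip\emph{Tests.} For each batch $Q$ of $G_j$ and each $\sigma\in\Sigma_Q$, create the test $(\bx,\be_j,\rho)$ in which $\bx$ is zero outside $G_j$ and
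\[
(-1)^{\bx[i]}=-\sigma_qw_{q,i}\quad(q\in Q,\ i\in S_q),\qquad\rho=\sum_{q\in Q}\frac{|S_q|+\sigma_qb_q}2.
\]
The radius $\rho$ is an integer between $0$ and $|G_j|$. Add one more test $(\mathbf 0,\be_1+\dots+\be_r,0)$. There are at most $1+2r\cdot2^{p^2+d/p^2+1}$ tests, so Lemma~\ref{lem:tests} produces $\bA$ within the claimed time.

For a matrix $\bU$, let $\xi^j_i=(-1)^{\bU[i,j]}$ for $i\in G_j$, and let $o_j$ be the number of ones of column $j$ outside $G_j$. In the test for $Q$ and $\sigma$, a position $i\in S_q$ contributes $(1+\sigma_qw_{q,i}\xi^j_i)/2$ to the distance. The excess on this test is therefore
\begin{equation}\label{eq:excess}
o_j+\sum_{q\in Q}\sigma_q\,y_q(\xi^j).
\end{equation}

\emph{Completeness.} Let $\xi$ solve the system. Define $\bU$ by $(-1)^{\bU[i,j]}=\xi_i$ for $i\in G_j$ and $\bU[i,j]=0$ otherwise. Then \eqref{eq:excess} vanishes. Each row of $\bU$ has zero or two ones, so the last test also has excess $0$. Hence $\opt(\bA,r)\le d$.

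\smallskip\emph{Soundness.} Suppose that $\opt(\bA,r)\le(1+\kappa/p)d$. By Lemma~\ref{lem:tests}, some $\bU$ has all excesses at most $\kappa d/p$. By \eqref{eq:excess} and Lemma~\ref{lem:signs}, we have $o_j\le\kappa d$, and $\xi^j$ violates at most $2\kappa d$ equations in each batch of $G_j$.

Call a slot $i$, lying in the groups $G_j$ and $G_{j'}$, \emph{inconsistent} if $\xi^j_i\ne\xi^{j'}_i$. The row of an inconsistent slot either has odd weight or has a one outside the columns $j$ and $j'$. By the last test and the bounds on the numbers $o_j$, there are at most $(r+1)\kappa d\le2r\kappa d$ inconsistent slots.

Define $\xi_i=\xi^j_i$, where $G_j$ is the first group containing $i$. Each slot occurs in three equations, so the number of equations violated by $\xi$ is at most
\[
2r\cdot2\kappa d+3\cdot2r\kappa d=10\kappa rd\le310\kappa N=\gamma N/\Delta.
\]
Hence some assignment falsifies at most $\gamma N$ clauses.
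\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Take $\kappa$ from Lemma~\ref{lem:sat}, and suppose that the algorithm exists for some $a$ and $\eta$. Let $p=\lceil r^a\rceil$, so that $\eps=\kappa/p$. For some constant $c$, the running time is $2^{\OO(r^c)}(mn)^{\OO((rp^2)^{1-\eta})}$.

Given a 3-CNF formula with $M$ clauses, apply Proposition~\ref{prop:pcp} and then Lemma~\ref{lem:sat} with $r=\lceil N^\alpha\rceil$. Here $\alpha>0$ is a rational constant, chosen so small that $r^c\le\sqrt N$ and $rp^4\le\sqrt N$ for all large $N$. Formulas with bounded $N$ are solved directly. Since $N/(rp^2)\ge p^2\sqrt N$, the matrix is constructed in time $2^{\OO(N/(rp^2))}$, and its size obeys the same bound. The approximation algorithm distinguishes the two cases of Lemma~\ref{lem:sat} in time
\[
2^{\OO(\sqrt N+N(rp^2)^{-\eta})}\le2^{\OO(\sqrt N+N^{1-\alpha\eta})}.
\]
As $N\le M(\log M)^{\OO(1)}$, this contradicts SH.
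\end{proof}

\section{Applications}\label{sec:applications}

We conclude by applying Theorem~\ref{thm:general} to the other problems studied in~\cite{FGPS}. The algorithms given for them there are all randomized.

\paragraph*{Constrained $k$-center.}
An instance of \BCC consists of a set $X\subseteq\{0,1\}^m$ of size $n$ and nonempty relations $R_1,\dots,R_m\subseteq\{0,1\}^k$. A solution is a tuple of centers $\bc_1,\dots,\bc_k$ with $(\bc_1[i],\dots,\bc_k[i])\in R_i$ for all $i$, and its cost is $\max_{\bx\in X}\min_jd_H(\bx,\bc_j)$. This is \BLC with $r=k$, $D_i=R_i$, and $\Lambda=\{\be_1,\dots,\be_k\}$. The exponent of $n$ in~\cite{FGPS} is $\OO((k/\eps)^4)$.

\begin{corollary}\label{cor:kcenter}
\BCC has a deterministic $(1+\eps)$-approximation in time $(2k/\eps)^{\OO(k^2/\eps^2)}m^{\OO(1)}n^{\OO(k/\eps^2)}$.
\end{corollary}

\paragraph*{Boolean rank.}
A binary matrix has Boolean rank at most $r$ if each of its columns is the coordinatewise OR of a subset of $r$ fixed vectors. As in~\cite{FGPS}, we use $k=2^r$ centers, one for each $I\subseteq[r]$. Every relation $R_i$ consists of the tuples $(\bigvee_{j\in I}\bu[j])_{I\subseteq[r]}$ with $\bu\in\{0,1\}^r$. Corollary~\ref{cor:kcenter} then improves the earlier exponent $\OO(2^{4r}/\eps^4)$, although here the dependence on $r$ remains exponential.

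\begin{corollary}
Minimizing $\|\bA-\bB\|_1$ over binary matrices $\bB$ of Boolean rank at most $r$ has a deterministic $(1+\eps)$-approximation in time $(2^r/\eps)^{\OO(4^r/\eps^2)}m^{\OO(1)}n^{\OO(2^r/\eps^2)}$.
\end{corollary}

\paragraph*{Projective $k$-center.}
\textsc{Binary Projective $k$-Center} asks for $k$ subspaces of $\{0,1\}^m$ over GF(2), each of dimension at most $r$, that minimize the largest distance from a vector of $X$ to their union. Let $\bU$ have $kr$ columns, split into $k$ blocks of $r$ generators. Impose no constraints on its rows, and let $\Lambda$ consist of the vectors whose support lies within one block. Then $\{\bU\bv:\bv\in\Lambda\}$ is the union of the $k$ subspaces, and Theorem~\ref{thm:general} applies with $kr$ in place of $r$. The exponent of $n$ in~\cite{FGPS} is $\OO(2^{4kr}/\eps^4)$.

\begin{corollary}
\textsc{Binary Projective $k$-Center} has a deterministic $(1+\eps)$-approximation in time $(2kr/\eps)^{\OO(k^2r^2/\eps^2)}m^{\OO(1)}n^{\OO(kr/\eps^2)}$.
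\end{corollary}

\end{document}
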